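\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}

\newtheorem{deftn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coll}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hum}{\mathsf{H}}
\newcommand{\Mac}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Bayes-Optimal Detectors for Pooled Log-Linear or Large-Margin Text Populations from Sentence Pairs in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Detectors of machine-generated text are often trained on a pool of texts from many sources, with no record of which source wrote what. We study the computational cost of this pooling. There are $q$ unknown populations, each human or machine. We assume that every human--machine pair, taken alone, is described by a linear probe of norm at most $B$ on frozen unit-norm features. Even so, learning a near-optimal detector from independent pooled sentences is as hard as learning parity with noise. We prove that this barrier disappears when each training example contains \emph{two} sentences drawn independently from the same unnamed population. A deep Gaussian kernel, trained layer by layer, then estimates the Bayes-optimal detection score to $L^1$ error $\eps$. It takes time $(q/\eps)^{O(\log^4B)}$ if the probes are log-likelihood ratios, and $(q/\eps)^{O(\log^2B)}$ if they separate the pairs with margin one. The populations are otherwise arbitrary: no rank, conditioning or minimum-weight condition is needed. As a consequence, intersections of polynomially many halfspaces with inverse-polynomial margin are learnable under every distribution in quasi-polynomial time, provided negative examples come in conditionally independent pairs that violate the same unknown halfspace.
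\end{abstract}

\section{Introduction}

Large language models (LLMs) write fluent text at little cost, and telling their output from human writing has become a practical need. Machine-generated texts (MGTs) do not come from one distribution. Each model and decoding rule produces its own population, and human-written texts (HWTs) vary by author and domain. A training corpus usually mixes these populations and keeps only the label ``human'' or ``machine''.

\citet{zhang2024} observed that such mixing harms the training of deep kernels for maximum mean discrepancy (MMD). They traced the harm to the term of the objective that pulls all MGTs together, and their method MMD-MP deletes that term. Their work raises a question that goes beyond any one objective. \emph{If each population is easy to detect on its own, can a detector for the pool be trained efficiently?}

In this paper, we show that the answer depends on information that the usual objectives discard. MMD objectives and the cross-entropy loss treat training sentences as independent draws from the pool. From such draws the problem contains learning parity with noise, whatever the objective. Sentences are collected in paragraphs, however, and two sentences of one paragraph share a source. We prove that if they are independent given that source, these two sentences are enough. The learner is never told which paragraphs share a source, and it does not try to find out.

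Our contributions are as follows.

1) We exhibit $O(d)$ log-linear populations, with probes of norm $O(d^3)$, for which training on independent sentences needs $2^{\Omega(d)}$ statistical queries of inverse-polynomial tolerance and is as hard as noisy parity in dimension $d$ (Theorem~\ref{thm:hard}). This uses standard techniques and serves as a baseline.

2) Our main result is a layerwise deep kernel algorithm that learns the Bayes-optimal detector from sentence pairs in quasi-polynomial time, whenever each human--machine pair of populations is log-linear or separated with a margin (Theorem~\ref{thm:main}). On the instances above, the cost falls to $\exp(O(\log^5d))$.

3) We derive distribution-free algorithms that learn from same-population pairs (Corollary~\ref{coll:pac}). They take quasi-polynomial time for intersections and decision trees of large-margin halfspaces, and polynomial time for DNF formulas.

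Earlier guarantees for learning from two views treat two latent classes \citep{blum1998,balcan2010}, or assume that a representation nearly minimizing a self-supervised loss has been found \citep{tosh2021,lee2021,haochen2021}. Spectral methods for many classes use three views and well-conditioned moment matrices \citep{anandkumar2012,song2014}. To our knowledge, no subexponential algorithm was known in the setting of Theorem~\ref{thm:main}. Appendix~\ref{app:related} gives a fuller comparison.

\section{Preliminaries and Motivations}

\subsection{Preliminaries}

\noindent\textbf{Populations.} Let $Q_1,\dots,Q_q$, with $q\ge2$, be distributions on a measurable space $\mathcal X$ of sentences. They have weights $\pi_j>0$ summing to one, and $[q]$ is partitioned into nonempty sets $\Hum$ (human) and $\Mac$ (machine). Write
\[
\mu=\sum_j\pi_jQ_j,\qquad \eta_j=\pi_j\frac{dQ_j}{d\mu},\qquad \eta=\sum_{j\in\Mac}\eta_j .
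\]
Thus $\eta_j(x)$ is the posterior probability that population $j$ wrote $x$. The \emph{Bayes-optimal score} $\eta(x)$ is the posterior probability that a machine wrote $x$.

\noindent\textbf{Training data.} Draw $J\sim\pi$, draw $X,X'$ independently from $Q_J$, and put $Y=\mathbf 1\{J\in\Mac\}$. We call $(X,Y)$ a \emph{single sentence} and $(X,X',Y)$ a \emph{sentence pair}. The index $J$ is never observed.

\noindent\textbf{Probes.} A frozen measurable feature map $\xi$ sends $\mathcal X$ to the unit sphere of a separable Hilbert space. A \emph{probe of norm at most $B$} is a function $f=v_0+\ip{v}{\xi}$ with $|v_0|+\|v\|\le B$. Throughout, $B\ge2$ and logarithms are natural. Running time counts real arithmetic operations, comparisons, square roots, exponentials and evaluations of $\ip{\xi(x)}{\xi(x')}$.

\begin{deftn}\label{def:types}
A pair of distributions $(P,Q)$ is of the indicated type if some probe $f$ of norm at most $B$ satisfies the indicated condition.
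\begin{itemize}
\item[\textup{(I)}] \emph{Log-linear:} $Q$ has density $e^f$ with respect to $P$.
\item[\textup{(II)}] \emph{Margin:} $f\le-1$ holds $P$-a.s.\ and $f\ge1$ holds $Q$-a.s.
\item[\textup{(III)}] \emph{Zero set:} $|f|\ge1$ holds $P$-a.s.\ and $f=0$ holds $Q$-a.s.
\end{itemize}
An instance is of a given type if, for every $i\in\Hum$ and $j\in\Mac$, there is a pair $(P,Q)$ of that type such that $Q_i$ and $Q_j$ are both convex combinations of $P$ and $Q$.
\end{deftn}

The basic case is $(P,Q)=(Q_i,Q_j)$. Type (I) then says that logistic regression is well specified for each human--machine pair, and type (II) says that a support vector machine separates each such pair. Convex combinations also allow a machine to produce an unknown fraction of exactly human-like sentences, as in the positive--unlabeled view of \citet{tian2024}. The probe may change with $(i,j)$. Nothing is assumed about two populations on the same side.

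\subsection{The Computational Barrier for Single Sentences}

A \emph{$k$-wise statistical query} of tolerance $\tau$ returns, up to an additive error $\tau$, the expectation of a $[-1,1]$-valued function of $k$ independent single sentences \citep{kearns1998,bkw2003}. For bounded kernels with bounded gradients, the population objectives of \citet{liu2020} and \citet{zhang2024}, and their gradients, are functions of such expectations with $k\le6$.

\begin{thm}\label{thm:hard}
\textbf{(Single sentences are not enough.)} Let $d\ge5$, $\mathcal X=\{\pm1\}^d$ and $\xi(x)=(1,x)^{\otimes2}/(d+1)$. There is a family of type \textup{(I)} instances, with one human population, $q\le d+2$ and $B=4d^3$, that has the following property. Suppose that on each instance a learner outputs, with probability at least $2/3$, a function $h$ with $\int|h-\eta|\,d\mu\le1/40$.
\begin{itemize}
\item[\textup{(a)}] If the learner uses only $k$-wise statistical queries with $k\le d$ and tolerance $\tau$, it makes at least $\frac12\tau^2(16/9)^d$ queries in the worst case.
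\item[\textup{(b)}] If it uses independent single sentences, and both learning and evaluating $h$ take time at most $t$, then $d$-dimensional parity with noise rate $1/4$ can be learned in time $t\cdot\mathrm{poly}(d)$ with probability at least $1/2$.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:hard}. It also shows that for any fixed kernel bounded by one, the squared MMD between HWTs and pooled MGTs is at most $2^{-d}$ on average over this family. The kernel therefore has to be learned.

\subsection{What the Second Sentence Provides}\label{sec:mechanism}

For a bounded feature map $\Psi$, define
\begin{equation}\label{eq:pop}
m_j=\int\eta_j\Psi\,d\mu,\qquad C=\E[\Psi(X)\otimes\Psi(X)],\qquad M=\E[\Psi(X)\otimes\Psi(X')]=\sum_j\frac{m_j\otimes m_j}{\pi_j}.
\end{equation}
The trace of $M$ is an intra-class kernel mean, like the one that MMD-MP deletes, but taken within a source. The ridge regression of $\eta_j$ on $\Psi$ is $g_j=\ip{m_j}{(C+I)^{-1}\Psi}$. We cannot compute it, since we do not observe $J$. We can, however, estimate
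\begin{equation}\label{eq:p}
p(x)=M^{1/2}(C+I)^{-1}\Psi(x),
\end{equation}
and every $g_j$ is an unknown linear function of $p$.

\noindent\textbf{Calibration without labels.} Build a Gaussian kernel on $p$ and $\xi$, append its features to $\Psi$, and repeat. The hidden regression losses cannot keep falling. Hence at most layers each residual $\eta_j-g_j$ is nearly orthogonal to the functions of moderate norm in the next kernel space. Up to a normalization, these include all low-degree polynomials in $g_i$, $g_j$ and a probe $f$. It follows that
\[
g_i\eta_j-g_j\eta_i=g_i(\eta_j-g_j)-g_j(\eta_i-g_i)
\]
is nearly orthogonal to such polynomials as well. This expression involves only two populations, so Definition~\ref{def:types} applies to it. If it is close to zero for all $i\in\Hum$ and $j\in\Mac$, summing shows that $\sum_{j\in\Mac}g_j$ is close to $\eta$.

\noindent\textbf{The sign problem.} Suppose that $f$ separates $Q_i$ from $Q_j$ with a margin. Testing against $f$ gives $\int|f|(g_i\eta_j+g_j\eta_i)\,d\mu\approx0$. If $g_i$ and $g_j$ were nonnegative, this would finish the argument. But they can be negative, and we cannot clip functions that we do not know. The main step of our proof is a polynomial test of polylogarithmic degree that rules out cancellation for all signs of $g_i$ and $g_j$ (Proposition~\ref{prop:cert}).

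\section{Proposed Method}

\subsection{Problem Definition}

\noindent\textbf{Problem.} \emph{Given independent sentence pairs from an instance of known type, upper bounds $q$ and $B$, and $\eps,\delta\in(0,1/2]$, output $\hat h:\mathcal X\to[0,1]$ such that $\int|\hat h-\eta|\,d\mu\le\eps$ with probability at least $1-\delta$.}

\noindent\textbf{Challenges.} The populations may overlap, may be linearly dependent and may have arbitrarily small weights. The function $\eta$ need not be close to any function of moderate norm in a fixed kernel space.

\subsection{A Deep Kernel Trained on Sentence Pairs}

Algorithm~\ref{alg:main} carries out the plan of Section~\ref{sec:mechanism}. As in \citet{liu2020}, each kernel multiplies a Gaussian kernel on learned features by a Gaussian kernel on frozen features. Each layer is a regularized form of kernel canonical correlation analysis between the two sentences. The label $Y$ is used only in the readout $\hat h_s$.

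\begin{algorithm}[ht]
\caption{Training a deep kernel on sentence pairs}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} integers $D,T,n\ge1$ and a number $\kappa>0$;
\STATE $k_1(x,x')\gets\exp\big(-\frac D2\|\xi(x)-\xi(x')\|^2\big)$;
\FOR{$s=1,\dots,T$}
\STATE $\Psi_s\gets(\Phi_1,\dots,\Phi_s)$, where $\Phi_l(x)=k_l(\cdot,x)$ is the feature map of $k_l$;
\STATE draw $n$ fresh sentence pairs, and let $\widehat\E$ denote their empirical mean;
\STATE $\hat C\gets\widehat\E[\Psi_s(X)\otimes\Psi_s(X)]$; \quad $\hat m\gets\widehat\E[Y\Psi_s(X)]$;
\STATE $\hat M\gets\frac12\widehat\E[\Psi_s(X)\otimes\Psi_s(X')+\Psi_s(X')\otimes\Psi_s(X)]+\kappa I$; \quad if $\hat M\not\succeq0$, return $\hat h=0$;
\STATE $\hat p_s(x)\gets\hat M^{1/2}(\hat C+I)^{-1}\Psi_s(x)$; \quad $z_s(x)\gets(1,\hat p_s(x))\big/\sqrt{1+\|\hat p_s(x)\|^2}$;
\STATE $k_{s+1}(x,x')\gets\exp\big(-\frac D2\|z_s(x)-z_s(x')\|^2\big)\,k_1(x,x')$;
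\STATE $\hat h_s(x)\gets\ip{\hat m}{(\hat C+I)^{-1}\Psi_s(x)}$;
\ENDFOR
\STATE \textbf{Output:} $\hat h=\frac1T\sum_{s=1}^T\min\{1,\max\{0,\hat h_s\}\}$
\end{algorithmic}
\end{algorithm}

The algorithm needs only Gram matrices. The operators $\hat C$ and $\hat M-\kappa I$ act on the span of the $2n$ sampled feature vectors and vanish on its orthogonal complement. So $\ip{\hat p_s(x)}{\hat p_s(x')}$ and $\hat h_s(x)$ are obtained by finite linear algebra from values of $k_1+\dots+k_s$. We tabulate $k_1,k_2,\dots$ in turn on the $2nT$ training sentences and the query sentence. Training and evaluation thus take time $\mathrm{poly}(nT)$.

The analysis has two parts. The first holds for all populations. We write $\|\cdot\|_k$ for the norm of the reproducing kernel Hilbert space (RKHS) of $k$.

\begin{prop}\label{prop:cal}
\textbf{(Calibration.)} Let $\tau\in(0,1]$, $\kappa=(\tau/3T)^2$ and $n=\lceil8T^2\kappa^{-2}\log(3T/\delta)\rceil$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} completes all layers, and all but at most $2/\tau^2$ layers $s$ have the following property. There are vectors $a_1,\dots,a_q$ of norm at most one such that the functions $\hat g_j=\ip{a_j}{\hat p_s}$ satisfy
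\begin{gather}
\Big|\int\varphi\,(\eta_j-\hat g_j)\,d\mu\Big|\le2\tau\|\varphi\|_{k_{s+1}}\quad\text{for all $j$ and all $\varphi$ in the RKHS of $k_{s+1}$},\label{eq:cal}\\
\int\|\hat p_s\|\,d\mu\le\sqrt q+1,\qquad \sup_x\Big|\hat h_s(x)-\sum_{j\in\Mac}\hat g_j(x)\Big|\le(q+1)\tau.\label{eq:aux}
\end{gather}
\end{prop}

The second part is an inequality in three real variables. For a pair $(P,Q)$ as in Definition~\ref{def:types}, let $\sigma=dQ/d(P+Q)$. The value of $(f,\sigma)$ is $(P+Q)$-almost everywhere \emph{admissible}, which means that $|f|\le B$ and, according to the type,
\begin{itemize}
\item[(I)] $\sigma=1/(1+e^{-f})$;
\item[(II)] either $\sigma=1$ and $f\ge1$, or $\sigma=0$ and $f\le-1$;
\item[(III)] either $\sigma=1$ and $f=0$, or $\sigma=0$ and $|f|\ge1$.
\end{itemize}
For a polynomial $\Gamma$, let $\|\Gamma\|_1$ be the sum of the absolute values of its coefficients.

\begin{prop}\label{prop:cert}
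\textbf{(Polynomial certificate.)} Let $B\ge2$ and $\eps_0\in(0,1/2]$. For each type there is a polynomial $\Gamma(u,w,t)$ such that, for all $u,w\in[-1,1]$ and all admissible $(f,\sigma)$,
\begin{equation}\label{eq:cert}
\Delta^2\le\Gamma(u,w,f/B)\,\Delta+\eps_0,\qquad\text{where }\Delta=u\sigma-w(1-\sigma).
\end{equation}
Both $\deg\Gamma$ and $\log\|\Gamma\|_1$ are $O(\log^4B\,\log(1/\eps_0))$ for type \textup{(I)}, $O(\log^2B\,\log(1/\eps_0))$ for type \textup{(II)}, and $O(\log(B/\eps_0))$ for type \textup{(III)}.
\end{prop}

Together the two propositions give our main result.

\begin{thm}\label{thm:main}
\textbf{(Two sentences are enough.)} Consider an instance of type \textup{(I)}, \textup{(II)} or \textup{(III)} with at most $q$ populations and probes of norm at most $B$. Let $\eps,\delta\in(0,1/2]$. With parameters depending only on the type and on $q,B,\eps,\delta$, Algorithm~\ref{alg:main} satisfies
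\[
\int|\hat h-\eta|\,d\mu\le\eps
\]
with probability at least $1-\delta$. Up to a factor $\mathrm{poly}(\log(2/\delta))$, the number of sentence pairs, the training time and the time to evaluate $\hat h$ are bounded as follows, with universal constants.
\begin{center}\upshape
\begin{tabular}{ccc}
\toprule
(I) Log-linear & (II) Margin & (III) Zero set\\ \midrule
$(q/\eps)^{O(\log^4B)}$ & $(q/\eps)^{O(\log^2B)}$ & $(qB/\eps)^{O(1)}$\\ \bottomrule
\end{tabular}
\end{center}
\end{thm}

Proofs are in Appendices~\ref{app:cal}--\ref{app:main}. The bounds do not depend on the dimension of $\xi$, the weights $\pi_j$ or the spectrum of any operator.

\subsection{Using the Kernel for MGT Detection}

\noindent\textbf{Sentence-based detection.} An $L^1$ estimate of $\eta$ is nearly optimal for the usual criteria, compared with \emph{all} measurable detectors. AUROC denotes the area under the ROC curve.

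\begin{coll}\label{coll:sent}
Let $\bar\pi=\Pr(Y=1)$. On the event of Theorem~\ref{thm:main}, the rule $\mathbf 1\{\hat h>1/2\}$ has error within $2\eps$ of the Bayes error. The AUROC of $\hat h$ is within $\eps/(\bar\pi(1-\bar\pi))$ of the largest possible AUROC.
\end{coll}

\noindent\textbf{Paragraph-based detection.} The optimal score for $L$ sentences from one source is $\Pr(Y=1\mid X_1,\dots,X_L)$. It can be learned by splitting each training paragraph in half.

\begin{coll}\label{coll:para}
Suppose that $(Q_i,Q_j)$ is itself of type \textup{(I)} for all $i\in\Hum$ and $j\in\Mac$, and that each training paragraph consists of $2L$ independent draws from $Q_J$. Then $\Pr(Y=1\mid X_1,\dots,X_L)$ can be learned to $L^1$ error $\eps$, with probability at least $1-\delta$, in time $(q/\eps)^{O(\log^4(LB))}\,\mathrm{poly}(\log(2/\delta))$.
\end{coll}

\section{Results on Classical Concept Classes}

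Theorem~\ref{thm:main} also applies to concept classes that are believed to be hard to learn from ordinary examples. A halfspace below is the set $\{x:\ip vx\ge\theta\}$ with $\|v\|=1$ and $|\theta|\le1$. A point satisfies or violates it \emph{with margin} $\gamma\in(0,1]$ if in addition $|\ip vx-\theta|\ge\gamma$.

\begin{coll}\label{coll:pac}
In each case below, labeled pairs drawn independently from a common hidden population suffice to learn the concept to error $\eps$, with probability at least $2/3$, in the stated time. The populations and their weights are otherwise arbitrary.
\begin{itemize}
\item[\textup{(a)}] An intersection of $k$ halfspaces on the unit sphere, in time $(2k/\eps)^{O(\log^2(2/\gamma))}$. The positive examples form one population and satisfy all the halfspaces with margin $\gamma$. The $j$th of $k$ negative populations violates the $j$th halfspace with margin $\gamma$.
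\item[\textup{(b)}] A decision tree with $q$ leaves and halfspace splits on the unit sphere, in time $(q/\eps)^{O(\log^2(2/\gamma))}$. There is one population for each leaf, and every example passes each split on its path with margin $\gamma$.
\item[\textup{(c)}] A $k$-term DNF formula on $\{\pm1\}^d$, in time $\mathrm{poly}(k,d,1/\eps)$. The negative examples form one population. The $j$th of $k$ positive populations satisfies the $j$th term.
\end{itemize}
\end{coll}

For comparison, take $\mathrm{poly}(d)$ halfspaces in $\mathbb R^d$ with margin $1/\mathrm{poly}(d)$, and constant $\eps$. From single examples, \citet{patel2026} learn their intersection in time $\exp(\tilde O(\sqrt d))$, which nearly matches the cryptographic lower bounds of \citet{klivans2009} and \citet{tiegel2024}. From pairs, part (a) gives $\exp(O(\log^3d))$. DNF formulas are likewise conditionally hard to learn in polynomial time from single examples \citep{daniely2016}.

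\section{Conclusion}

Pooling populations that are individually easy to detect can make training on independent sentences as hard as noisy parity. For pairwise log-linear or large-margin populations, one more conditionally independent sentence from the same source brings the cost down to quasi-polynomial. The method is a deep Gaussian kernel trained by linear algebra, and its output is close to the Bayes-optimal detector.

\appendix
\section{Theoretical Analysis}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\noindent\textbf{The instances.} Let $U$ be uniform on $\{\pm1\}^d$. For nonempty $A\subseteq[d]$, let $N_A(x)=\#\{l\in A:x_l=-1\}$ and $\chi_A=(-1)^{N_A}$. The human population is $U$, with weight $1/2$. For $j=0,\dots,|A|$, machine population $j$ has density $e^{-3(N_A-j)^2}/Z_j$ with respect to $U$, where $2^{-d}\le Z_j\le1$.

We have $N_A(x)-j=\ip{v}{(1,x)}$ for $v=(|A|/2-j,\,-\mathbf 1_A/2)$, and $\|v\|^2\le d^2/2$. The log-density is therefore $-3(d+1)\ip{v\otimes v}{\xi}-\log Z_j$. This is a probe of norm at most $\frac32(d+1)d^2+d\le4d^3$.

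To choose the weights, solve the linear system
\[
\sum_{j=0}^{|A|}e^{-3(l-j)^2}\omega_j=1+\tfrac12(-1)^l,\qquad l=0,\dots,|A|.
\]
Its matrix has unit diagonal and off-diagonal row sums below $2\sum_{l\ge1}e^{-3l^2}<1/10$. So it has a solution with $\max_j|\omega_j|\le5/3$, and then $\omega_j\ge\frac12-\frac16>0$. Give machine population $j$ the weight $\omega_jZ_j/2$. These weights sum to $\frac12\E_U(1+\chi_A/2)=\frac12$. The pooled MGTs have density $1+\chi_A/2$ with respect to $U$, and $(X,Y)$ has density $1+Y\chi_A(X)/2$ with respect to the uniform law on $\{\pm1\}^d\times\{0,1\}$.

Consequently $\eta=3/5$ where $\chi_A=1$, $\eta=1/3$ where $\chi_A=-1$, and $\mu\ge\frac34U$. Let $\bar h=1$ where $h>7/15$ and $\bar h=-1$ elsewhere. Wherever $\bar h\ne\chi_A$ we have $|h-\eta|\ge2/15$. A successful output thus has $U(\bar h\ne\chi_A)\le\frac1{40}\cdot\frac{15}2\cdot\frac43=\frac14$, that is,
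\begin{equation}\label{eq:corr}
\E_U[\bar h\chi_A]\ge1/2 .
\end{equation}

\noindent\textbf{Part (a).} Put $R_A=\prod_{l=1}^k(1+Y_l\chi_A(X_l)/2)-1$. Under the uniform law, $\E[R_AR_{A'}]=(1+\frac18\mathbf 1\{A=A'\})^k-1$, so these functions are orthogonal. By Bessel's inequality, the expectation of a given query differs from its uniform expectation by more than $\tau$ for at most $(9/8)^d/\tau^2$ sets $A$.

Let the oracle return the uniform expectation whenever this is a valid answer, and the true expectation otherwise. Fix the learner's randomness, and suppose it makes at most $K$ queries. It receives the same answers, and gives the same output, for all but $K(9/8)^d/\tau^2$ sets $A$. By Parseval's identity, this output satisfies (\ref{eq:corr}) for at most four sets. Averaging over the randomness gives
\[
K(9/8)^d/\tau^2+4\ge\tfrac23(2^d-1).
\]
For $d\ge5$ this implies $K\ge\frac12\tau^2(16/9)^d$.

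\noindent\textbf{Part (b).} A noisy parity example is a uniform $x$ with a label equal to $\chi_A(x)$ with probability $3/4$. The case $A=\emptyset$ is recognized from the label frequencies. Otherwise the label is $+1$ with probability $1/2$, and given this event $x$ has density $1+\chi_A/2$. We use these examples as MGTs and fresh uniform points as HWTs, and run the learner.

Given query access to $\bar h$, the algorithm of \citet{goldreich1989} uses $\mathrm{poly}(d)$ queries and time, and with probability $0.99$ returns a list containing every $A$ that satisfies (\ref{eq:corr}). Testing the list on $\mathrm{poly}(d)$ fresh examples identifies $A$ with probability $0.99$. \hfill$\square$

\medskip
For the remark after the theorem, let a fixed kernel have feature map $\Phi$ with $\|\Phi\|\le1$. The squared MMD equals $\frac14\|\E_U\chi_A\Phi\|^2$. By Parseval's identity, its sum over the $2^d-1$ sets $A$ is at most $1/4$.

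\subsection{Proof of Proposition~\ref{prop:cal}}\label{app:cal}

Every kernel has $k_l(x,x)=1$, so $\|\Phi_l\|=1$ and $\|\Psi_s\|^2=s$. At layer $s\le T$, define $m_j,C,M,p$ and $g_j$ as in Section~\ref{sec:mechanism} with $\Psi=\Psi_s$, treating $\Psi_s$ as a fixed map. Put $m=\sum_{j\in\Mac}m_j=\E[Y\Psi_s(X)]$.

\begin{lemma}\label{lem:pop}
There are vectors $a_j$ of norm at most one with $g_j=\ip{a_j}{p}$. Moreover, $\int\|p\|^2d\mu\le q$.
\end{lemma}
\begin{proof}
By (\ref{eq:pop}), $\ip{m_j}{v}^2\le\|M^{1/2}v\|^2$ for all $v$. So $M^{1/2}v\mapsto\ip{m_j}{v}$ is a well-defined linear functional of norm at most one, and it is represented by a vector $a_j$ with $\|a_j\|\le1$. Taking $v=(C+I)^{-1}\Psi_s(x)$ gives $g_j=\ip{a_j}{p}$.

Let $\beta_j=(C+I)^{-1}m_j$, so that $g_j=\ip{\beta_j}{\Psi_s}$. Then $\int(\eta_j-g_j)g_j\,d\mu=\ip{m_j-C\beta_j}{\beta_j}=\|\beta_j\|^2\ge0$. By Cauchy--Schwarz, $\int g_j^2\,d\mu\le\int\eta_j^2\,d\mu\le\int\eta_j\,d\mu=\pi_j$. Finally, (\ref{eq:pop}) and (\ref{eq:p}) give $\|p\|^2=\sum_jg_j^2/\pi_j$.
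\end{proof}

\begin{lemma}\label{lem:sample}
With probability at least $1-\delta$, the algorithm completes all layers, and at every layer
\[
\sup_x\|\hat p_s(x)-p(x)\|\le\tau,\qquad \sup_x\Big|\hat h_s(x)-\sum_{j\in\Mac}g_j(x)\Big|\le\tau .
\]
\end{lemma}
\begin{proof}
Consider the mean of $n$ independent copies of a Hilbert-space vector of norm at most $T$. Its expected distance from its expectation is at most $T/\sqrt n$. By McDiarmid's inequality, with probability at least $1-\delta/(3T)$ this distance is at most
\[
\frac T{\sqrt n}\Big(1+\sqrt{2\log(3T/\delta)}\Big)\le\kappa .
\]
The batch at layer $s$ is independent of $\Psi_s$. Apply this bound conditionally on the earlier batches to each of the three empirical means, using the Hilbert--Schmidt norm for operators. By a union bound, with probability at least $1-\delta$ every layer satisfies
\[
\|\hat C-C\|\le\kappa,\qquad\|\hat m-m\|\le\kappa,\qquad M\preceq\hat M\preceq M+2\kappa I .
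\]
In particular $\hat M\succeq0$.

The square root is operator monotone, so $\|\hat M^{1/2}-M^{1/2}\|\le\sqrt{2\kappa}$. The operators $(C+I)^{-1}$ and $(\hat C+I)^{-1}$ have norm at most one, so they differ by at most $\kappa$ by the resolvent identity. Also $\|M^{1/2}\|$, $\|m\|$ and $\|\Psi_s\|$ are at most $\sqrt T$. The two errors in the statement are therefore at most $\sqrt{2\kappa T}+T\kappa$ and $\kappa\sqrt T+T\kappa$. Both are at most $3T\sqrt\kappa=\tau$.
\end{proof}

The population quantities at each layer are defined from the features actually computed. Sampling errors therefore do not accumulate across layers.

\begin{lemma}\label{lem:energy}
Suppose that all layers are completed. Write $g_{j,s}$ for $g_j$ at layer $s$, and let $\rho_{j,s}=\int(\eta_j-g_{j,s})\Phi_{s+1}\,d\mu$. Then $\sum_{s=1}^T\sum_j\|\rho_{j,s}\|^2\le2$.
\end{lemma}
\begin{proof}
For $s\le T+1$, with $\Psi_{T+1}=(\Psi_T,\Phi_{T+1})$, let
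\[
V_{j,s}=\min_\beta\Big\{\int(\eta_j-\ip\beta{\Psi_s})^2d\mu+\|\beta\|^2\Big\}.
\]
At layer $s\le T$ the minimizer is $\beta_j$. Use $(\beta_j,\rho_{j,s}/2)$ as a candidate at layer $s+1$. Since $\|\Phi_{s+1}\|=1$,
\[
V_{j,s+1}\le V_{j,s}-\|\rho_{j,s}\|^2+\tfrac14\int\ip{\rho_{j,s}}{\Phi_{s+1}}^2d\mu+\tfrac14\|\rho_{j,s}\|^2\le V_{j,s}-\tfrac12\|\rho_{j,s}\|^2 .
\]
Sum over $s$ and $j$, and use $\sum_jV_{j,1}\le\int\sum_j\eta_j^2\,d\mu\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cal}]
Work on the event of Lemma~\ref{lem:sample}. By Lemma~\ref{lem:energy}, all but at most $2/\tau^2$ layers have $\max_j\|\rho_{j,s}\|\le\tau$. At such a layer take $a_j$ from Lemma~\ref{lem:pop}. Then $|\hat g_j-g_j|\le\tau$ everywhere. By the reproducing property,
\[
\Big|\int\varphi\,(\eta_j-\hat g_j)\,d\mu\Big|\le|\ip\varphi{\rho_{j,s}}|+\tau\sup|\varphi|\le2\tau\|\varphi\|_{k_{s+1}} .
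\]
This is (\ref{eq:cal}). The bounds (\ref{eq:aux}) follow from Lemmas~\ref{lem:pop} and~\ref{lem:sample} by Cauchy--Schwarz and the triangle inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cert}}\label{app:cert}

We first approximate the logistic function by a rational function. We need its denominator to be small near the origin.

\begin{lemma}\label{lem:rational}
There is a universal constant $C_0\ge1$ with the following property. For every integer $\ell\ge1$ and every $B\ge2$, there are polynomials $N,S$ of degree at most $C_0\ell\log B$ such that, for $|y|\le\ell B$,
\[
\Big|\frac{N(y)}{S(y)}-\frac1{1+e^{-y}}\Big|\le2^{-\ell},\qquad 1\le S(y)\le\exp(C_0\ell\log^2B).
\]
Moreover, $S(y)\le e^{\ell/2}$ for $|y|\le\ell/2$.
\end{lemma}
\begin{proof}
Let $c_k=(2k-1)\pi$. We use the classical expansions
\begin{equation}\label{eq:partial}
\frac1{1+e^{-y}}=\frac12+\sum_{k\ge1}\frac{2y}{y^2+c_k^2},\qquad\cosh\frac y2=\prod_{k\ge1}\Big(1+\frac{y^2}{c_k^2}\Big).
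\end{equation}
The terms of the series have a common sign, so their absolute values sum to at most $1/2$. It is thus enough to approximate each $1/(y^2+c_k^2)$ with relative error $2^{-\ell}$. Put $i_*=\lceil\log_2(2B^2)\rceil\ge3$ and $b_i=2^i\ell^2$ for $3\le i\le i_*$.
\begin{itemize}
\item If $k\le\ell$, keep the term unchanged.
\item If $k>\ell$ and $c_k^2\le b_{i_*}$, then $c_k^2>4\ell^2$, so $b_i/2<c_k^2\le b_i$ for some $i$. Write $\frac1{y^2+c_k^2}=\frac1{y^2+b_i}\cdot\frac1{1-\theta}$ with $\theta=\frac{b_i-c_k^2}{y^2+b_i}\in[0,\frac12]$.
\item If $k>\ell$ and $c_k^2>b_{i_*}$, write $\frac1{y^2+c_k^2}=\frac1{c_k^2}\cdot\frac1{1-\theta}$ with $\theta=-y^2/c_k^2$. Here $|\theta|\le\frac12$ for $|y|\le\ell B$.
\end{itemize}
In the last two cases replace $1/(1-\theta)$ by $1+\theta+\dots+\theta^{\ell-1}$. The relative error is $|\theta|^\ell\le2^{-\ell}$. The terms of the third kind sum, coefficient by coefficient, to a polynomial of degree less than $2\ell$. The resulting approximation therefore has the form $N/S$, where
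\[
S(y)=\prod_{k=1}^{\ell}\Big(1+\frac{y^2}{c_k^2}\Big)\prod_{i=3}^{i_*}\Big(1+\frac{y^2}{b_i}\Big)^{\ell}\ge1
\]
and $\deg N\le\deg S+2\ell\le2\ell i_*$.

For $|y|\le\ell B$, the first product is at most $\prod_{k\le\ell}(2\ell^2B^2/k^2)\le(2e^2B^2)^\ell$, and the second is at most $B^{2\ell i_*}$. This gives the global bound on $S$. For $|y|\le\ell/2$, the first product is at most $\cosh(y/2)\le e^{\ell/4}$ by (\ref{eq:partial}). The second is at most $\exp(\ell y^2\sum_i1/b_i)\le e^{\ell/16}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
\textbf{Type (III).} Take $\Gamma=u-(1+\frac1{4\eps_0})B^2wt^2$. If $\sigma=1$ and $f=0$, then $\Gamma\Delta=u^2=\Delta^2$. If $\sigma=0$ and $|f|\ge1$, then $\Delta=-w$ and
\[
\Gamma\Delta\ge-|w|+w^2+\frac{w^2}{4\eps_0}\ge\Delta^2-\eps_0 .
\]

\noindent\textbf{Types (I) and (II): construction.} Put $\lambda=\log(20/\eps_0)$ and $r=\lceil2C_0\log^2B\rceil$. Define
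\[
\ell=\lceil8r\lambda\rceil,\quad y=f\quad\text{for type (I)};\qquad\ell=\lceil4\lambda\rceil,\quad y=\ell f\quad\text{for type (II)}.
\]
In both cases $\ell\ge4\lambda$ and $|y|\le\ell B$, and $y$ is a fixed multiple of $t=f/B$. Take $N=N(y)$ and $S=S(y)$ from Lemma~\ref{lem:rational}, so that $1\le S\le e^{\ell r/2}$. Let $\zeta=N/S-\sigma$. Then $|\zeta|\le2^{-\ell}$ for type (I), and $|\zeta|\le2^{-\ell}+e^{-\ell}$ for type (II). In both cases $|\zeta|\le2e^{-\ell/2}$. Define
\[
W=\Big(\frac{2uw}{\eps_0}\Big)^{2r},\qquad\Gamma_0=uN-w(S-N),\qquad\Gamma=u-w+\frac6{\eps_0}W\Gamma_0 .
\]
Since $\Gamma_0=S\cdot(\Delta+\zeta(u+w))$, we have
\[
\Gamma_0\Delta\ge S(\Delta^2-2|\zeta||\Delta|)\ge\tfrac12S\Delta^2-2S\zeta^2\,\mathbf 1\{|\Delta|<4|\zeta|\}.
\]
Therefore
\begin{equation}\label{eq:loss}
\Gamma\Delta\ge(u-w)\Delta+\frac3{\eps_0}WS\Delta^2-\mathcal E,\qquad\mathcal E=\frac{12}{\eps_0}WS\zeta^2\,\mathbf 1\{|\Delta|<4|\zeta|\}.
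\end{equation}
The factor $S\zeta^2$ can be very large. The weight $W$ is there to suppress it.

\medskip\noindent\textbf{The loss $\mathcal E$ is at most $\eps_0/2$.} We may assume $|\Delta|<4|\zeta|\le8e^{-\ell/2}$.

Suppose first that $|y|\ge\ell/2$. Then $\min\{\sigma,1-\sigma\}\le e^{-\ell/2}$. The identities
\[
w=\sigma(u+w)-\Delta,\qquad u=(1-\sigma)(u+w)+\Delta
\]
show that $|uw|\le\min\{|u|,|w|\}\le10e^{-\ell/2}$. Hence $W\le e^{2r(\lambda-\ell/2)}\le e^{-\ell r/2}$, and so $WS\le1$. This gives $\mathcal E\le48e^{-\ell}/\eps_0\le48e^{-4\lambda}/\eps_0\le\eps_0/2$.

Suppose next that $|y|<\ell/2$, which happens only for type (I). Then $S\zeta^2\le e^{\ell/2}4^{-\ell}\le e^{-\ell/2}\le e^{-4r\lambda}$, while $W\le e^{2r\lambda}$. This gives $\mathcal E\le12e^{-2\lambda}/\eps_0\le\eps_0/2$.

\medskip\noindent\textbf{The inequality (\ref{eq:cert}).} Suppose that $|uw|\le\eps_0/2$. Expanding the product and using convexity of the square,
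\[
(u-w)\Delta=\sigma u^2+(1-\sigma)w^2-uw\ge\Delta^2-\eps_0/2 .
\]
Together with (\ref{eq:loss}) this proves (\ref{eq:cert}). If instead $|uw|>\eps_0/2$, then $WS\ge1$. Also $(u-w)\Delta\ge-2|\Delta|\ge-2\Delta^2/\eps_0-\eps_0/2$. Now (\ref{eq:loss}) gives $\Gamma\Delta\ge\Delta^2/\eps_0-\eps_0\ge\Delta^2-\eps_0$.

\medskip\noindent\textbf{Degree and coefficients.} A polynomial of degree $k$ that is bounded by one on $[-1,1]$ has $\|\cdot\|_1\le3^{k+1}$. Indeed, its Chebyshev coefficients are at most $2$ in absolute value, and the $l$th Chebyshev polynomial has $\|\cdot\|_1\le3^l$ by its recurrence.

As polynomials in $t\in[-1,1]$, both $N$ and $S-N$ have degree at most $C_0\ell\log B$, and both are bounded by $2e^{\ell r/2}$. So $\deg\Gamma\le4r+1+C_0\ell\log B$ and $\log\|\Gamma\|_1=O(r\lambda+\ell\log B+\ell r)$. Both quantities are $O(\ell r)$. This is $O(\lambda\log^4B)$ for type (I) and $O(\lambda\log^2B)$ for type (II).
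\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a layer $s$. Call $\ip b{z_s}$ a \emph{unit form} if $\|b\|\le1$. Unit forms take values in $[-1,1]$.

\begin{lemma}\label{lem:rkhs}
Let $f$ be a probe of norm at most $B$, and let $\Gamma$ be a polynomial of total degree at most $D$. If $\varphi$ is obtained by substituting unit forms and $f/B$ for the variables of $\Gamma$, then $\|\varphi\|_{k_{s+1}}\le e^D\|\Gamma\|_1$.
\end{lemma}
\begin{proof}
Let $\omega_l=e^{-D}D^l/l!$, so that $\omega_l\ge e^{-D}$ for $l\le D$. Since $z_s$ and $\xi$ have unit norm,
\[
k_{s+1}(x,x')=\sum_{l,l'\ge0}\omega_l\omega_{l'}\ip{z_s(x)}{z_s(x')}^l\ip{\xi(x)}{\xi(x')}^{l'} .
\]
Thus $(\sqrt{\omega_l\omega_{l'}}\,z_s^{\otimes l}\otimes\xi^{\otimes l'})_{l,l'}$ is a feature map of $k_{s+1}$. A product of $l\le D$ unit forms with $\ip v\xi^{l'}$, where $l'\le D$, therefore has RKHS norm at most $(\omega_l\omega_{l'})^{-1/2}\|v\|^{l'}\le e^D\|v\|^{l'}$. Expand each power of $f/B=(v_0+\ip v\xi)/B$ binomially and use $|v_0|+\|v\|\le B$. This shows that each monomial of $\Gamma$, with coefficient one, yields a function of norm at most $e^D$.
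\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Parameters.} By splitting a population into identical copies, we may assume that there are exactly $q$ populations. Let $\eps_0=(\eps/8)^4q^{-6}$, and take $\Gamma$ from Proposition~\ref{prop:cert}. For a large enough universal constant $C_1$, let $D$ be the integer
\[
\lceil C_1\log^4B\,\log(q/\eps)\rceil,\qquad\lceil C_1\log^2B\,\log(q/\eps)\rceil\qquad\text{or}\qquad\lceil C_1\log(qB/\eps)\rceil
\]
according to the type. Then $\deg\Gamma\le D-1$ and $\|\Gamma\|_1\le e^D$. Set
\[
\tau=\tfrac12\eps_0e^{-2D},\qquad T=\lceil8/(\eps\tau^2)\rceil,
\]
and take $\kappa$ and $n$ as in Proposition~\ref{prop:cal}. Then $nT=e^{O(D)}\log(2/\delta)$, which gives the stated sample and time bounds.

Work on the event of Proposition~\ref{prop:cal}. At most $\eps T/4$ layers are exceptional. Fix any other layer $s$, and put $c=(1+\|\hat p_s\|^2)^{-1/2}$. Each $c\hat g_j=\ip{(0,a_j)}{z_s}$ is a unit form.

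\medskip\noindent\textbf{Step 1: one human--machine pair.} Fix $i\in\Hum$ and $j\in\Mac$. Take $P,Q,f$ from Definition~\ref{def:types}, and write $Q_i=(1-\alpha)P+\alpha Q$ and $Q_j=(1-\alpha')P+\alpha'Q$. Since $\eta_l\,d\mu=\pi_l\,dQ_l$ for every $l$, we have the identity of signed measures
\begin{equation}\label{eq:signed}
c\,(\hat g_i\eta_j-\hat g_j\eta_i)\,d\mu=u\,dQ-w\,dP=\Delta\,d\nu ,
\end{equation}
where $\nu=P+Q$, $\sigma=dQ/d\nu$, $\Delta=u\sigma-w(1-\sigma)$, and
\[
u=\pi_j\alpha'\,c\hat g_i-\pi_i\alpha\,c\hat g_j,\qquad w=\pi_i(1-\alpha)\,c\hat g_j-\pi_j(1-\alpha')\,c\hat g_i .
\]
Both $u$ and $w$ are unit forms, because $\pi_i+\pi_j\le1$.

Let $\varphi=\Gamma(u,w,f/B)$. By Lemma~\ref{lem:rkhs}, the functions $\varphi c\hat g_i$ and $\varphi c\hat g_j$ have RKHS norm at most $e^{2D}$. By (\ref{eq:signed}) and (\ref{eq:cal}),
\[
\int\varphi\Delta\,d\nu=\int\varphi c\hat g_i\,(\eta_j-\hat g_j)\,d\mu-\int\varphi c\hat g_j\,(\eta_i-\hat g_i)\,d\mu\le4\tau e^{2D}=2\eps_0 .
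\]
Integrate (\ref{eq:cert}) against $\nu$, which has mass two. This gives $\int\Delta^2d\nu\le4\eps_0$. Taking total variations in (\ref{eq:signed}) and using Cauchy--Schwarz,
\begin{equation}\label{eq:cross}
\int c\,|\hat g_i\eta_j-\hat g_j\eta_i|\,d\mu=\int|\Delta|\,d\nu\le\sqrt{8\eps_0}.
\end{equation}

\noindent\textbf{Step 2: summing over pairs.} Let $\hat g=\sum_{j\in\Mac}\hat g_j$ and $G=\sum_{j=1}^q\hat g_j$. Then
\[
\sum_{i\in\Hum,\,j\in\Mac}(\hat g_i\eta_j-\hat g_j\eta_i)=(G-\hat g)\eta-\hat g(1-\eta)=G\eta-\hat g .
\]
There are at most $q^2/4$ terms, so (\ref{eq:cross}) gives $\int c\,|G\eta-\hat g|\,d\mu\le q^2\sqrt{\eps_0}$.

The function $c(1-G)=\ip{(1,-\sum_ja_j)}{z_s}$ is $2q$ times a unit form. By Lemma~\ref{lem:rkhs} and (\ref{eq:cal}),
\[
\int c\,(1-G)^2d\mu=\sum_j\int c\,(1-G)(\eta_j-\hat g_j)\,d\mu\le4q^2\tau e^D\le2q^2\eps_0 .
\]
Since $c\le1$ and $q\ge2$, Cauchy--Schwarz gives $\int c\,|1-G|\,d\mu\le q\sqrt{2\eps_0}\le q^2\sqrt{\eps_0}$. As $0\le\eta\le1$, we conclude that
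\[
\int c\,|\eta-\hat g|\,d\mu\le2q^2\sqrt{\eps_0}.
\]

\noindent\textbf{Step 3: removing the weight.} By (\ref{eq:aux}), $\int c^{-1}d\mu\le2+\sqrt q\le2q$. Hence
\[
\int\min\{1,|\eta-\hat g|\}\,d\mu\le\int|\eta-\hat g|^{1/2}d\mu\le\Big(\int c\,|\eta-\hat g|\,d\mu\int c^{-1}d\mu\Big)^{1/2}\le2q^{3/2}\eps_0^{1/4}=\frac\eps4 .
\]
Again by (\ref{eq:aux}), $|\hat h_s-\hat g|\le(q+1)\tau\le\eps/4$. So the clipped version of $\hat h_s$ is within $\eps/2$ of $\eta$ in $L^1(\mu)$. At an exceptional layer the clipped error is at most one. Averaging over the layers gives $\int|\hat h-\eta|\,d\mu\le\eps/2+\eps/4\le\eps$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{coll:sent}--\ref{coll:pac}}

\begin{proof}[Proof of Corollary~\ref{coll:sent}]
These are the standard plug-in bounds. The excess error is the integral of $|2\eta-1|$ over the set where $\mathbf 1\{\hat h>1/2\}\ne\mathbf 1\{\eta>1/2\}$. On that set $|2\eta-1|\le2|\hat h-\eta|$.

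With ties counted as one half, symmetrizing the definition of the AUROC gives
\[
\mathrm{AUROC}(h)=\frac12+\frac1{4\bar\pi(1-\bar\pi)}\iint(\eta(x)-\eta(x'))\,\mathrm{sign}(h(x)-h(x'))\,d\mu(x)\,d\mu(x').
\]
This is largest for $h=\eta$. Replacing $\eta$ by $\hat h$ inside the sign lowers the integrand by at most $2|\eta(x)-\eta(x')|$. It does so only where $|\eta(x)-\eta(x')|\le|\hat h(x)-\eta(x)|+|\hat h(x')-\eta(x')|$. The double integral thus falls by at most $4\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coll:para}]
On $\mathcal X^L$ use the unit-norm features $L^{-1/2}(\xi(x_1),\dots,\xi(x_L))$. The log-likelihood ratio of $Q_j^{\otimes L}$ to $Q_i^{\otimes L}$ is $\sum_lf(x_l)$, which is a probe of norm at most $LB$. The two halves of a training paragraph form a pair for these product populations. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coll:pac}]
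Let $Y$ be the concept's label, so the Bayes error is zero. By Theorem~\ref{thm:main} and Corollary~\ref{coll:sent}, applied with $\eps/2$, it is enough to identify the type.

In (a) and (b), take $\xi(x)=x$. Any two populations with different labels lie on opposite sides of one halfspace with margin $\gamma$. In (a) it is the $j$th halfspace, and in (b) it is the split at the lowest common ancestor of the two leaves. The probe $\pm(\ip vx-\theta)/\gamma$ shows that the instance has type (II) with $B=2/\gamma$.

In (c), take $\xi(x)=x/\sqrt d$, and let $f$ count the violated literals of the $j$th term. This probe has norm at most $d$. It vanishes on the $j$th positive population and is at least one on the negative examples. So the instance has type (III) with $B=\max\{d,2\}$.
\end{proof}

\section{Related Work}\label{app:related}

\subsection{Deep Kernels and MGT Detection}
MMD tests are due to \citet{gretton2012}, and \citet{liu2020} train deep kernels for them. \citet{zhang2024} identify pooling as a problem for this training, and prove that their empirical objective converges uniformly. That result does not address whether the objective can be optimized, or how its optimizer compares with the best detector. Our algorithm is different from MMD-MP, and Theorem~\ref{thm:hard} is a worst-case statement that is compatible with their experiments.

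\subsection{Learning from Several Views}
Co-training \citep{blum1998} uses two views that are independent given a binary label, and \citet{balcan2010} learn halfspaces efficiently in that model. Here the views are independent only given one of $q$ hidden populations. \citet{ando2007} and \citet{kakade2007} extract predictive features from the dependence between views. Our layers are close to kernel and deep canonical correlation analysis \citep{bach2002,andrew2013}. The fact that a good two-view representation supports linear prediction is developed by \citet{tosh2021}, \citet{lee2021} and \citet{haochen2021}. What we add is an algorithm that provably finds a sufficient nonlinear representation in quasi-polynomial time under Definition~\ref{def:types}.

Spectral methods \citep{anandkumar2012,song2014} recover the populations themselves from three views, at a cost that depends on smallest singular values. Without further conditions, identifying $q$ populations requires $2q-1$ views \citep{vandermeulen2019}. We avoid identification. \citet{dasgupta2018} also study labels determined by pairwise separated components, with a teacher who supplies the separating features.

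\subsection{Techniques}
Lemma~\ref{lem:energy} is an energy argument of the kind used for regularity and multicalibration \citep{trevisan2009,hebert2018}. Calibration against polynomials in the prediction is studied by \citet{gopalan2022}. In those arguments the predicted label is available, whereas ours is hidden. Approximation of a step by rational functions goes back to \citet{newman1964}. \citet{beigel1995} clear denominators to obtain polynomials, and \citet{klivans2008} use this to learn intersections of a few large-margin halfspaces. Their degree grows with the number of halfspaces. Identity (\ref{eq:signed}) lets us treat one probe at a time. Theorem~\ref{thm:hard} combines the parity lower bound of \citet{kearns1998} with a slicing construction similar to those of \citet{klivans2009} and \citet{tiegel2024}.

\section{Discussions and Future Directions}

Our results are theoretical. The exponents are large, and we have not tested Algorithm~\ref{alg:main} on text. The two sentences must be independent given the population. Dependence through a shared topic or author can be absorbed by refining the populations, provided the refined instance still satisfies Definition~\ref{def:types}; this increases $q$. We do not treat sequential dependence, general misspecification of the probes, or generators absent from the training pool.

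Two questions remain open. The first is whether types (I) and (II) can be learned from pairs in polynomial time, as type (III) can. The second is whether the margin in Corollary~\ref{coll:pac}(a) can be removed in finite dimension.

\end{document}
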